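\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\E}{\mathsf{E}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}

\title{Summarizing Dispersed Weights:\\ A Dichotomy for Three-Assignment Aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several sites each assign a weight to the same $n$ keys, and each site summarizes its own data. A query asks for the sum, over keys, of a nonnegative function $f$ of the weight vector. For which $f$ can small summaries answer with bounded relative error?

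We settle this question for three sites and every $f$ on a fixed finite domain. If the zero set of $f$ is described by a checksum in an abelian group, then linear summaries of polylogarithmic size yield a sample of the contributing keys. Otherwise every protocol needs $n^{\Omega(1)}$ bits, even with interaction and for any approximation factor. The criterion can be tested in polynomial time. The same dichotomy holds for any number of sites when the zero set obeys no checksum on a proper subset of them.

For six sites the criterion fails. We give a counting aggregate that has polylogarithmic summaries, made of ordered products of quaternions, although every linear summary for it has $\Omega(n)$ bits.
\end{abstract}

\section{Introduction}

Monitoring systems often observe the same objects in several places. A flow is measured at three routers, a record is stored in three replicas, or an account appears in an opening balance, a transaction log and a closing balance. Many queries concern the relation between these observations. One may ask how many records differ between replicas, or for a sample of the accounts that do not reconcile.

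Cohen, Kaplan and Sen~\cite{CKS} model such data as {\em dispersed weight assignments} over a set of {\em keys}. Each assignment is summarized without access to the others, and a {\em multiple-assignment aggregate} is a sum $\sum_i f(w(i))$, where $w(i)$ is the weight vector of key $i$. They showed that coordinated samples contain a weighted sample for the maximum, and they gave unbiased estimators for the minimum and the range. They also remarked that a sample with respect to a general $f$ cannot be expected from dispersed data at low cost. This raises the question of exactly which aggregates have small summaries, of any kind.

Relative error is hardest to achieve when almost all keys contribute zero. The summaries must then find a few contributing keys among many others that look the same at each site. The answer therefore depends on the {\em zero set} $Z=f^{-1}(0)$. With two assignments and a fixed finite domain the situation is classical. Either $Z$ is a union of rectangles with disjoint rows and columns, and equality tests suffice, or the problem contains set disjointness~\cite{KS}.

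With three assignments, reductions from two parties no longer suffice. Suppose that the weights are permutations $x,y,w$ of three objects and that a key contributes when $xy\ne w$. If any two sites pool their data, the problem becomes an equality test. The three-assignment case also contains set disjointness in the number-on-forehead model, for which polynomial lower bounds were open for many years~\cite{LS,CA}.

\subsection*{Contributions}

Call $Z$ {\em additive} if each site can map its weights into a common abelian group so that $Z$ consists exactly of the vectors whose images sum to zero.

\medskip\noindent{\bf Three assignments.} We prove a dichotomy for all $f$ on a fixed finite domain (Theorem~\ref{thm:main}).
\begin{itemize}
\item If $Z$ is additive, then linear summaries of $O((k+\log n)\log^2 n)$ bits yield a bottom-$k$ sample of the contributing keys.
\item If $Z$ is not additive, then deciding whether the aggregate is zero takes $\Omega(n^c)$ bits of communication, for some $c=c(f)>0$.
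\end{itemize}
The second statement is the main result. It implies, for instance, that $n$ products in a fixed Latin square can be checked with $n^{o(1)}$ bits if and only if the square is a relabeled abelian group table.

\medskip\noindent{\bf More assignments.} The dichotomy extends to any number of assignments if no checksum constrains a proper subset of them (Theorem~\ref{thm:irr}). It does not extend to all $f$. We describe {\em product summaries}, in which sites multiply elements of a noncommutative group in key order. For an explicit aggregate of six assignments they have polylogarithmic size, while linear summaries need $\Omega(n)$ bits (Theorem~\ref{thm:six}).

\medskip\noindent{\bf A template for lower bounds.} We define a closure $\cl(Z)$, consisting of the vectors that are hard to detect among keys from $Z$, and prove a few rules for it. The rules allow us to enlarge $Z$, even by inventing new weight values, without changing whether a given vector is in the closure. For three assignments, enlarging $Z$ as far as possible produces an abelian group.

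\medskip\noindent{\bf Organization.} Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} gives background. Section~\ref{sec:model} defines the model, states the dichotomy and constructs the summaries. Section~\ref{sec:template} develops the template, which we apply to three assignments in Section~\ref{sec:three} and to more in Section~\ref{sec:more}.

\section{Related work}\label{sec:rel}

\noindent{\bf Characterizations of aggregates.} Cohen and Kaplan~\cite{CK} characterize the functions that have unbiased nonnegative estimators over coordinated samples. There the summary format is fixed in advance. For general sketches there are results on divergences between two vectors~\cite{GIM}, on norms~\cite{AKR}, and on functions of the frequencies in a stream~\cite{BO,BCWY,PW}. These concern two inputs, or inputs that are added together. They do not cover a general function of three separately held weights.

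\medskip\noindent{\bf Multiparty communication.} The limits of arguments that split the players into two groups are studied in~\cite{DKW}. Polynomial lower bounds for number-on-forehead disjointness are due to Lee and Shraibman~\cite{LS} and Chattopadhyay and Ada~\cite{CA}, and Sherstov~\cite{She} improved them to $\Omega(\sqrt n)$. For three players this is a single non-additive zero set, for which their exponents are better than ours. We use two tools from this line of work: elimination of a player by Cauchy--Schwarz~\cite{BNS}, and approximation of an acceptance probability by a polynomial of low degree~\cite{Raz,She}.

\medskip\noindent{\bf Abelian embeddings.} The closest analytic results are the inverse theorems of Bhangale, Khot and Minzer~\cite{BKM} and of Bhangale, Khot, Liu and Minzer~\cite{BKLM}. They explain correlations under product distributions by abelian embeddings, for three functions under pairwise connectivity, and for any number of functions when there is no embedding. Their conclusions are dimension-free and describe the functions globally. We need less structure, but we need it for correlations as small as $\exp(-n^c)$ and, for three sites, with no connectivity assumption. Our enlargement of the alphabets is in the spirit of their path trick. We do not use their theorems.

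\medskip\noindent{\bf Groups and constraints.} Additive predicates, and predicates defined by subgroups, appear in the sparsification of constraint satisfaction problems~\cite{CJP,LW}. Bene Watts and Helton~\cite{WH} showed that abelian strategies suffice for perfect play in entangled three-player XOR games. Six-player examples that need Pauli matrices are known for XOR games~\cite{WHKN} and for constraint satisfaction~\cite{BGJLW}. The configuration in Section~\ref{sec:six} is a version of these examples. What we add is its use as a summary.

\medskip\noindent{\bf Linear sketches.} Linear sketches are essentially optimal for unrestricted turnstile streams~\cite{LNW} and for functions of a modular sum held by many players~\cite{HLY}. Kallaugher and Price~\cite{KP} give separations for restricted streams. Our separation concerns a fixed sum aggregate with no promise on the input.

\section{Preliminaries}\label{sec:pre}

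There are $m$ {\em sites}. Site $b$ has an alphabet $X_b$ of possible weights, which we call {\em letters}. Let $X=X_1\times\dots\times X_m$. A {\em predicate} is a set $Z\subseteq X$. We write $Z_{-b}\subseteq X_{-b}$ for its projection that omits site $b$. A letter of site $b$ is a {\em completion} of $y\in X_{-b}$ if together they form a vector of $Z$. A letter is {\em used} if it occurs in some vector of $Z$. The data have finite alphabets, but the proofs also use countable ones.

\medskip\noindent{\bf Additive predicates.} For $z\in X$, let $e(z)$ be the integer vector indexed by $X_1\sqcup\dots\sqcup X_m$ that is $1$ at the letters of $z$ and $0$ elsewhere. Define
\[
\spn(Z)=\Bigl\{z\in X:\ e(z)=\sum_{v\in Z}c_v\,e(v)\ \text{ for integers $c_v$, finitely many nonzero}\Bigr\}.
\]
The coefficients in such a relation sum to $1$. We call $Z$ {\em additive} if $\spn(Z)=Z$. For finite alphabets this can be tested in time polynomial in the size of the table of $Z$, by solving linear systems over the integers.

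This agrees with the description in the introduction. If
\begin{equation}\label{eq:checksum}
Z=\{z:\ \sigma_1(z_1)+\dots+\sigma_m(z_m)=0\}
\end{equation}
for maps $\sigma_b$ into an abelian group, then $Z$ is additive, since the sum is a linear function of $e(z)$. Conversely, an additive $Z$ has the form (\ref{eq:checksum}) in the free abelian group on the letters modulo the vectors $e(v)$, $v\in Z$. For finite alphabets the group can be taken finite, because finitely many nonzero elements of a finitely generated abelian group stay nonzero in some finite quotient.

\medskip\noindent{\bf Latin squares.} A predicate on three sites is a {\em Latin square} if any two letters of different sites have exactly one completion. Write $x\circ y$ for the completion of $(x,y)\in X_1\times X_2$. The {\em Thomsen condition} is
\begin{equation}\label{eq:thomsen}
x_1\circ y_2=x_2\circ y_1\ \text{ and }\ x_1\circ y_3=x_3\circ y_1
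\quad\Longrightarrow\quad x_2\circ y_3=x_3\circ y_2 .
\end{equation}
The next lemma is classical (see~\cite{Acz}).

\begin{lemma}\label{lem:latin}
For a Latin square $Z$, the following are equivalent: (i) $Z$ is additive; (ii) $Z$ satisfies (\ref{eq:thomsen}); (iii) the three alphabets can be identified with an abelian group so that $Z=\{(x,y,w):x+y+w=0\}$.
\end{lemma}
\begin{proof}
We have seen that (iii) implies (i). That (i) implies (ii) follows from
\[
e(x_3,y_2,w'')=e(x_1,y_2,w)-e(x_2,y_1,w)+e(x_3,y_1,w')-e(x_1,y_3,w')+e(x_2,y_3,w'').
\]
Assume (ii). Fix $x_0,y_0$ and identify $X_1$ and $X_2$ with $X_3$ by $x\mapsto x\circ y_0$ and $y\mapsto x_0\circ y$. The product then has an identity $1$. Taking $(x_1,x_2,x_3)=(b,ba,bc)$ and $(y_1,y_2,y_3)=(1,a,c)$ gives $(ba)c=(bc)a$. The case $b=1$ is commutativity, and then $(ab)c=(bc)a=a(bc)$. So the product is an abelian group. Negating the third letter gives (iii).
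\end{proof}

\noindent{\bf Discrepancy.} Let $\Psi$ be a finitely supported signed measure on $X^\ell$, the set of data on $\ell$ keys, and let $|\Psi|$ be the sum of the absolute values of its masses. For ${\bf z}\in X^\ell$, let ${\bf z}_b\in X_b^\ell$ be the part held by site $b$. Define
\[
\disc(\Psi)=\max_{A_b:X_b^\ell\to[-1,1]}\Bigl|\sum_{\bf z}\Psi({\bf z})\prod_{b}A_b({\bf z}_b)\Bigr|,
\qquad
\disc^*(\Psi)=\sup_{k\ge1}\ \disc(\Psi^{\otimes k})^{1/k}.
\]
The symbol $\otimes$ always joins disjoint sets of keys. Clearly $\disc^*(\Psi)\le|\Psi|$. Let $\Sym(\Psi)$ be the average of $\Psi$ over all permutations of its keys.

\begin{lemma}\label{lem:disc}
(i) $\disc^*(\Sym(\Psi\otimes\Phi))\le\disc^*(\Psi)\,|\Phi|$.

(ii) If $\disc^*(\Psi_j)\le\eta$ and $|\Psi_j|\le M$ for $j=1,2$, then $\disc^*(\Psi_1+\Psi_2)\le2\sqrt{\eta M}$.
\end{lemma}
\begin{proof}
Discrepancy is convex and invariant under permutations of the keys. Fixing the data on the keys of $\Phi$ shows that $\disc(\Psi\otimes\Phi)\le\disc(\Psi)|\Phi|$. Applied to $k$th powers, these facts give (i). For (ii) we may assume $\eta\le M$. Each of the $2^k$ terms of $(\Psi_1+\Psi_2)^{\otimes k}$ contains one of the two measures $j\ge k/2$ times. Its discrepancy is at most $\eta^jM^{k-j}\le(\eta M)^{k/2}$.
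\end{proof}

We also use A.~A.~Markov's inequality: a real polynomial of degree $d$ that is bounded by $M$ in absolute value on an interval of length $\Lambda$ has derivative at most $2d^2M/\Lambda$ in absolute value there.

\section{Model and summary formats}\label{sec:model}

The keys are $1,\dots,n$. Site $b$ holds a weight $w^{(b)}(i)\in X_b$ for every key $i$, and $w(i)\in X$ is the weight vector of $i$. We fix finite alphabets and a function $f:X\to\mathbb R_{\ge0}$. All constants may depend on $f$. The aggregate is $F=\sum_if(w(i))$, and $Z=f^{-1}(0)$. A key is {\em active} if $w(i)\notin Z$.

As in~\cite{CKS}, the sites share perfectly random hash functions. These include independent uniform {\em seeds} $u(i)\in[0,1]$. The {\em bottom-$k$ sample of the active keys} consists of the $k$ active keys with smallest seeds, or all of them if there are fewer.

A {\em summary} is computed by one site from its own weights and the shared randomness. Our main lower bound holds for the larger class of {\em protocols}, in which sites write on a common blackboard for any number of rounds. The cost is the worst-case total number of bits, and the answer must be correct with probability at least $2/3$ on every input.

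\medskip\noindent{\bf Linear summaries.} Site $b$ stores $\sum_ih_{b,i}(w^{(b)}(i))$, where the $h_{b,i}$ are arbitrary maps from $X_b$ to a finite abelian group, chosen using the shared randomness. The size is the binary logarithm of the order of the group.

\begin{theorem}\label{thm:main}
Let $m=3$.
\begin{itemize}
\item[(a)] If $Z$ is additive, then for every $k$ there are linear summaries of $O((k+\log n)\log^2n)$ bits that determine the bottom-$k$ sample of the active keys with probability $1-O(1/n)$.
\item[(b)] If $Z$ is not additive, then there is $c>0$ such that every protocol that decides whether $F=0$ has cost $\Omega(n^c)$. The same bound therefore holds for approximating $F$ within any factor.
\end{itemize}
\end{theorem}

We prove (a) now, in a more general form. Part (b) is proved in Sections~\ref{sec:template} and~\ref{sec:three}.

\medskip\noindent{\bf Product summaries.} Call $Z$ a {\em subgroup predicate} if there are finite groups $G_b$, maps $g_b:X_b\to G_b$ and a subgroup $H\le G_1\times\dots\times G_m$ with
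\[
Z=\{z:\ (g_1(z_1),\dots,g_m(z_m))\in H\}.
\]
By (\ref{eq:checksum}), additive predicates are subgroup predicates with abelian $G_b$. To {\em test} a set $J$ of keys, site $b$ stores $\prod_{i\in J}g_b(w^{(b)}(i))$, multiplied in increasing order of $i$. The test is {\em positive} if the vector of these $m$ products is outside $H$. This vector is a product with one factor per key, and only active keys give factors outside $H$. So the test is negative if $J$ has no active key and positive if $J$ has exactly one. The rest is standard subsampling and group testing.

\begin{theorem}\label{thm:upper}
For any $m$, if $Z$ is a subgroup predicate, then summaries of $O((k+\log n)\log^2n)$ bits determine the bottom-$k$ sample of the active keys with probability $1-O(1/n)$. They are linear when the groups are abelian.
\end{theorem}
\begin{proof}
Let $K=C(k+\log n)$ for a large constant $C$. For $0\le j\le\lceil\log_2n\rceil$, let $I_j=\{i:u(i)\le2^{-j}\}$. For each $j$ store $\lceil CK\log n\rceil$ tests, each containing every key of $I_j$ independently with probability $1/(4K)$.

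Suppose that $I_j$ has at most $K$ active keys. A test containing $i$ then contains an active key other than $i$ with probability at most $1/4$. By Chernoff bounds, a majority vote over the tests containing $i$ decides whether $i$ is active, except with probability $O(n^{-3})$.

Let $N$ be the number of active keys, and let $j^*$ be the least $j\ge0$ with $N2^{-j}\le K/2$. With probability $1-O(1/n)$, the set $I_{j^*}$ has at most $K$ active keys, and it has at least $k$ unless $j^*=0$. Decode the sets in decreasing order of $j$, and stop on finding $k$ active keys or after $j=0$. With probability $1-O(1/n)$, only sets with $j\ge j^*$ are decoded and all are decoded correctly. The last one contains the sample.
\end{proof}

\noindent{\bf Estimators.} Take a bottom-$(k+1)$ sample with largest seed $u^*$, and give its first $k$ keys the adjusted weights $f(w(i))/u^*$. (If $N\le k$, use the exact weights.) This is the rank conditioning estimator reviewed in~\cite{CKS}. On the exact sample it is unbiased for every subpopulation and has variance $O(F^2/k)$.

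When $f$ takes only the values $0$ and $1$, the summaries alone therefore give a $(1\pm\varepsilon)$ estimate with $k=O(\varepsilon^{-2})$. For general $f$ they give such an estimate of $N$, and hence a constant-factor estimate of $F$. A $(1\pm\varepsilon)$ estimate of $F$ follows after a second round that fetches the weights of the sampled keys.

\section{Template lower bound}\label{sec:template}

In this section $m$ is arbitrary. Write $[z]$ for the unit mass at $z$. For a finitely supported signed measure $\tau$ and a finitely supported distribution $\mu$ on $X$, let
\[
\tau_\mu^{(\ell)}=\Sym\bigl(\tau\otimes\mu^{\otimes(\ell-1)}\bigr).
\]
This places $\tau$ on a random key in a block of $\ell$ keys, and draws the other keys from the {\em background} $\mu$.

\begin{definition}
The measure $\tau$ is {\em invisible in $\mu$} if $\disc^*(\tau_\mu^{(\ell)})=O(\ell^{-\gamma})$ for some $\gamma\in(0,1]$.
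\end{definition}

\begin{lemma}\label{lem:basic}
(i) The measures invisible in $\mu$ form a vector space.

(ii) If $v,v'$ are in the support of $\mu$, then $[v]-[v']$ is invisible in $\mu$.

(iii) If the support of $\mu'$ contains that of $\mu$, then every measure invisible in $\mu$ is invisible in $\mu'$.
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:disc}(ii), since $|\tau^{(\ell)}_\mu|\le|\tau|$.

For (ii), the density of $[v]^{(\ell)}_\mu$ with respect to $\mu^{\otimes\ell}$ is $N_v/(\ell\mu(v))$, where $N_v$ counts the keys with vector $v$. This density has mean $1$ and variance at most $1/(\ell\mu(v))$. Hence $|[v]^{(\ell)}_\mu-\mu^{\otimes\ell}|=O(\ell^{-1/2})$, and the same holds for $v'$.

For (iii), write $\mu'=p\mu+(1-p)\nu$ with $0<p<1$ and $\nu$ a distribution. Then $\tau^{(\ell)}_{\mu'}$ is the average of $\Sym(\tau\otimes\mu^{\otimes j}\otimes\nu^{\otimes(\ell-1-j)})$, where $j$ is binomial with parameters $\ell-1$ and $p$. Let $\ell'=\lfloor p\ell/2\rfloor$. The terms with $j<\ell'$ have total probability $e^{-\Omega(\ell)}$. The other terms sum to $\Sym(\tau^{(\ell')}_\mu\otimes\Phi)$ for some $\Phi$ with $|\Phi|\le1$. Apply both parts of Lemma~\ref{lem:disc}.
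\end{proof}

By (iii), invisibility depends only on the support of $\mu$, so we may speak of invisibility in a finite nonempty predicate $Z$. We define its {\em closure} by
\[
\cl(Z)=\{z\in X:\ [z]-[v]\text{ is invisible in }Z\},
\]
where $v\in Z$. By (i) and (ii), the choice of $v$ does not matter and $Z\subseteq\cl(Z)$. By (iii), the closure is monotone in $Z$. The closure of an infinite predicate is the union of the closures of its finite nonempty subsets. We call $Z$ {\em closed} if $\cl(Z)=Z$.

\begin{theorem}\label{thm:template}
If the zero set $Z$ of $f$ is nonempty and not closed, then every protocol that decides whether $F=0$ has cost $\Omega(n^c)$ for some $c>0$.
\end{theorem}
\begin{proof}
Let $z^*\in\cl(Z)\setminus Z$ and let $\mu$ be uniform on $Z$. Then $\sigma=[z^*]-\mu$ is invisible, so $\disc^*(\sigma^{(\ell)}_\mu)\le\eta:=C\ell^{-\gamma}$. Take $k=\ell=\lfloor\sqrt n\rfloor$ and form $k$ blocks of $\ell$ keys. Draw all $n$ keys from $\mu$. Then, in each block independently with probability $\lambda/k$, replace the vector of a random key by $z^*$. Each block has distribution $\mu^{\otimes\ell}+(\lambda/k)\sigma^{(\ell)}_\mu$.

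Let $Q(\lambda)=\sum_jq_j\lambda^j$ be the probability that a given protocol of cost $s$ answers ``$F=0$''. For fixed randomness, the indicator of this answer is a sum of at most $2^s$ products $\prod_bA_b({\bf z}_b)$ of indicator functions, one for each transcript. Expanding the product over blocks gives
\[
|q_j|\le\binom kjk^{-j}\,2^s\eta^j\le2^s\eta^j/j!\,.
\]
Let $\Lambda=\min\{k,1/\eta\}$, which is at least $3$ for large $n$. On $[0,\Lambda]$ we have $0\le Q\le1$, and truncating $Q$ at degree $d=s+5$ changes it by at most $2^s\sum_{j>d}1/j!\le1/16$.

Correctness gives $Q(0)\ge2/3$ and $Q(3)\le\frac13+\frac23e^{-3}<0.37$. The truncated polynomial thus drops by more than $1/6$ on $[0,3]$, and it is bounded by $17/16$ on $[0,\Lambda]$. Markov's inequality gives $d^2\ge\Lambda/39$. Hence $s=\Omega(n^{\gamma/4})$.
\end{proof}

\subsection{Rules for the closure}

The statements about closures below hold for countable predicates. Each involves only finitely many vectors at a time, so it suffices to prove them for finite ones.

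\begin{lemma}[Saturation]\label{lem:sat}
$\cl(\cl(Z))=\cl(Z)$.
\end{lemma}
\begin{proof}
It suffices to show that if $z\in\cl(Z)$, then every $\tau$ that is invisible in $Z\cup\{z\}$ is invisible in $Z$. Let $\mu$ be uniform on $Z$, let $\sigma=[z]-\mu$, and let $\mu'=\mu+\sigma/2$. Then $\sigma$ is invisible in $\mu$, with some exponent $\gamma$, and $\tau$ is invisible in $\mu'$, with some exponent $\gamma'$. Let $r=\lfloor\ell^{\gamma/2}\rfloor$ and
\[
S_j=\Sym\bigl(\tau\otimes\mu'^{\otimes j}\otimes\mu^{\otimes(\ell-1-j)}\bigr).
\]
We must bound $S_0=\tau^{(\ell)}_\mu$. Since $S_{r-1}=\Sym(\tau^{(r)}_{\mu'}\otimes\mu^{\otimes(\ell-r)})$, Lemma~\ref{lem:disc}(i) gives $\disc^*(S_{r-1})=O(r^{-\gamma'})$. Telescoping gives
\[
S_{r-1}-S_0=\Sym\bigl(\sigma^{(\ell-r)}_\mu\otimes\Phi\bigr),
\qquad
\Phi=\frac12\sum_{j=0}^{r-2}\tau\otimes\mu'^{\otimes j}\otimes\mu^{\otimes(r-1-j)}.
\]
Here $|\Phi|\le r|\tau|$, so $\disc^*(S_{r-1}-S_0)=O(r\ell^{-\gamma})=O(\ell^{-\gamma/2})$. Both $|S_{r-1}|$ and $|S_{r-1}-S_0|$ are at most $2|\tau|$. Lemma~\ref{lem:disc}(ii) completes the proof.
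\end{proof}

A map $\phi:X\to X'$ between product sets, possibly with different numbers of sites, is {\em local} if each coordinate of $\phi(z)$ is a function of a single coordinate of $z$. Local maps can rename or identify letters, and can permute, duplicate or split sites.

\begin{lemma}[Local maps]\label{lem:local}
If $\phi$ is local and $\phi(Z)\subseteq Z'$, then $\phi(\cl(Z))\subseteq\cl(Z')$ and $\phi(\spn(Z))\subseteq\spn(Z')$.
\end{lemma}
\begin{proof}
A product of functions of the new sites pulls back to a product of functions of the old sites. So applying $\phi$ to every key does not increase discrepancy. If $\tau$ is invisible in $\mu$, its image is therefore invisible in the image of $\mu$, and Lemma~\ref{lem:basic}(iii) gives the first claim. The second holds because $e(\phi(z))$ is a linear function of $e(z)$.
\end{proof}

For the next rule, write vectors as $(y,c)$ with $y\in X_{-m}$ and $c\in X_m$. The {\em double} of $Z$ is the predicate
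\[
Z^{\Join}=\{(y,y'):\ y\text{ and }y'\text{ have a common completion in }Z\}
\]
on $2(m-1)$ separate sites. Any other site can play the role of site $m$. We use $\times$ for a product of measures on different sites of the same key.

\begin{lemma}[Doubling]\label{lem:double}
Let $Z$ be finite and let $\tau$ be a finitely supported signed measure on $X_{-m}$. If $\tau\times\tau$ is invisible in $Z^{\Join}$, then $\tau\times[c]$ is invisible in $Z$ for every $c\in X_m$.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on $Z$. Draw a letter of site $m$ from its marginal, and then draw $y,y'$ independently from $\mu$ conditioned on this letter. The distribution $\nu$ of $(y,y')$ has support $Z^{\Join}$.

Consider $k$ blocks of $\ell$ keys and functions $A_1,\dots,A_m$ bounded by $1$. Let $W$ consist of the random special key of each block and the letters of site $m$ on all other keys. Define
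\[
D(W)=\sum_{y_1,\dots,y_k}\ \prod_{t=1}^k\tau(y_t)\cdot\E\Bigl[\,\prod_{b<m}A_b\ \Big|\ W\Bigr],
\]
where $y_t$ is placed on the special key of block $t$, and the expectation is over the remaining background letters. The value of $A_m$ is determined by $W$, since the special keys have letter $c$ at site $m$. So the integral of $\prod_bA_b$ against $((\tau\times[c])^{(\ell)}_\mu)^{\otimes k}$ is $\E[A_mD(W)]$, and its square is at most $\E[D(W)^2]$.

Expand $D(W)^2$ using two backgrounds that are independent given $W$. This shows that $\E[D(W)^2]$ is the integral, against $((\tau\times\tau)^{(\ell)}_\nu)^{\otimes k}$, of the product of two copies of $A_1,\dots,A_{m-1}$. Therefore
$\disc^*((\tau\times[c])^{(\ell)}_\mu)^2\le\disc^*((\tau\times\tau)^{(\ell)}_\nu)$.
\end{proof}

\begin{lemma}[Rectangles]\label{lem:rect}
Split the sites into two groups and write vectors as $(\alpha,\beta)$. If $(\alpha,\beta)$, $(\alpha',\beta)$ and $(\alpha',\beta')$ are in $\cl(Z)$, then so is $(\alpha,\beta')$.
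\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sat} we may assume that the three vectors are in $Z$. Splitting a site is a local map, so we may assume that each group is a single site. Let $\tau=[\alpha]-[\alpha']$. Since $\beta$ completes both $\alpha$ and $\alpha'$, the measure $\tau\times\tau$ is supported on $Z^{\Join}$. Its masses sum to zero, so it is invisible by Lemma~\ref{lem:basic}. By Lemma~\ref{lem:double}, $[(\alpha,\beta')]-[(\alpha',\beta')]$ is invisible in $Z$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
If $(y',c)\in Z$ and $(y,y')\in\cl(Z^{\Join})$, then $(y,c)\in\cl(Z)$.
\end{lemma}
\begin{proof}
We have $(y',y')\in Z^{\Join}$. Exchanging the two copies is a local map, so $(y',y)\in\cl(Z^{\Join})$. Lemma~\ref{lem:rect} gives $(y,y)\in\cl(Z^{\Join})$. Hence $\tau\times\tau$ is invisible for $\tau=[y]-[y']$, and Lemma~\ref{lem:double} applies.
\end{proof}

\subsection{Adding letters}

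A site can be given a new letter whose only purpose is to complete a specified vector of the other sites. The next lemma gives a condition under which this reveals nothing new about the old letters.

\begin{lemma}\label{lem:new}
Suppose that every letter is used in $Z$, and let $y_0\in\cl(Z_{-m})$. Let $Z^+=Z\cup\{(y_0,c_0)\}$, where $c_0\notin X_m$ is a new letter. Then $\cl(Z^+)\cap X=\cl(Z)$.
\end{lemma}
\begin{proof}
The local map $y\mapsto(y,y)$ sends $Z_{-m}$ into $Z^{\Join}$. Hence $(y_0,y_0)\in\cl(Z^{\Join})$.

For each old letter $c\in X_m$ choose $\rho(c)$ with $(\rho(c),c)\in Z$, and let $\rho(c_0)=y_0$. The map $(y,c)\mapsto(y,\rho(c))$ is local and sends $Z^+$ into $\cl(Z^{\Join})$. If $(y,c)\in\cl(Z^+)\cap X$, then Lemmas~\ref{lem:local} and~\ref{lem:sat} give $(y,\rho(c))\in\cl(Z^{\Join})$. Lemma~\ref{lem:glue} gives $(y,c)\in\cl(Z)$. The reverse inclusion is monotonicity.
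\end{proof}

\begin{definition}
A predicate $Z$ is {\em complete} if every letter is used, $Z$ and all its projections $Z_{-b}$ are closed, and every $y\in X_{-b}$ has at most one completion. It is {\em irreducible} if $\spn(Z_{-b})=X_{-b}$ for every $b$.
\end{definition}

\begin{lemma}\label{lem:complete}
Let $Z$ be a countable predicate on $m\ge2$ sites with $\spn(Z)\not\subseteq\cl(Z)$. Then there is a countable complete predicate on $m$ sites that is not additive. It can be taken irreducible if $Z$ is irreducible.
\end{lemma}
\begin{proof}
Let $z^*\in\spn(Z)\setminus\cl(Z)$. All letters of $z^*$ are used, so we may discard the unused letters. We enlarge $Z$ in rounds. A round first replaces the predicate by its closure. It then lists the pairs $(b,y)$ such that $y$ lies in the closure of the projection omitting $b$. For each pair in turn, it adds a new letter that completes $y$.

By Lemmas~\ref{lem:sat} and~\ref{lem:new}, no step puts $z^*$ in the closure. Neither does taking the union of an increasing sequence of predicates, since membership in a closure has a finite witness. Let $\bar Z$ be the union over all rounds. Then $\bar Z$ and its projections are closed, every letter is used, and $z^*\in\spn(\bar Z)\setminus\bar Z$.

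Call two letters of a site {\em twins} if they complete a common vector. By Lemma~\ref{lem:rect}, twins complete exactly the same vectors. So this is an equivalence relation, and replacing a letter by a twin never changes membership in $\bar Z$. Keep one letter from each class and restrict $\bar Z$ to these letters. The restriction and its projections remain closed, and completions are now unique. Replacing letters by their representatives is a local map. It sends $z^*$ to a vector that is in the span of the restriction but not in the restriction.

Finally we check irreducibility. It is clearly preserved by adding vectors on existing letters, by increasing unions and by passing to representatives. Suppose that $(y_0,c_0)$ is added at site $m$. The projection omitting $m$ keeps its alphabets. Any other projection gains a vector $(a,c_0)$, and its span contains every $(a',c_0)$ because $e(a',c_0)=e(a,c_0)-e(a,c)+e(a',c)$ for any old letter $c$.
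\end{proof}

\section{Three assignments}\label{sec:three}

\begin{theorem}\label{thm:three}
Every complete predicate on three sites is additive.
\end{theorem}

\begin{proof}
Let $Z$ be complete and let $z^*\in\spn(Z)$. We show that $z^*\in Z$. Write $x\circ y$ for the completion of $(x,y)\in X_1\times X_2$, when it exists.

\medskip\noindent{\bf Letters as edges.} View $Z_{-3}$ as a bipartite graph on $X_1\sqcup X_2$. It is closed, so by Lemma~\ref{lem:rect} each connected component is complete bipartite. Call these components {\em vertices of type $12$}, and define types $23$ and $31$ in the same way. Each letter lies in two vertices, and we regard it as an edge between them. This defines a tripartite multigraph with the following property:
\begin{itemize}
\item[(P)] Two letters of different sites that share a vertex have exactly one completion, and the three letters form a triangle.
\end{itemize}
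Every vector of $Z$ is a triangle, and so is $z^*$. Indeed, for a vertex $p$ of type $12$, the quantity ${\bf 1}[z_1\in p]-{\bf 1}[z_2\in p]$ is linear in $e(z)$ and vanishes on $Z$. It therefore vanishes at $z^*$. The other two types are the same.

Different components of the multigraph have disjoint letters. So $z^*$ is in the span of the vectors in its own component, and we restrict attention to that component.

Fix a triangle with vertices $p_0,q_0,r_0$ of types $12,23,31$, which we call the {\em base}. Every vertex is adjacent to the two base vertices of the other types. To see this, suppose that it holds for $a$, and let $a'$ be a neighbor of $a$. Let $t$ be the base vertex whose type differs from those of $a$ and $a'$. Applying (P) to the path $a',a,t$ shows that $a'$ is adjacent to $t$. Applying (P) to the path from $a'$ through $t$ to the base vertex of the type of $a$ gives the other adjacency. The claim follows by connectivity.

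\medskip\noindent{\bf Two identities.} The double $Z^{\Join}$ consists of the vectors $(x,y,x',y')$ with $x\circ y=x'\circ y'$. Suppose that such a vector lies in $\cl(Z^{\Join})$ and that $x'\circ y'$ exists. Since $Z$ is closed, Lemma~\ref{lem:glue} gives $x\circ y=x'\circ y'$. We combine this with Lemma~\ref{lem:rect}, applied to $Z^{\Join}$ in two ways.

First group the four sites as $(x,x')$ and $(y,y')$. This gives
\begin{equation}\label{eq:quad}
x_1\circ y_1=x_1'\circ y_1',\quad x_2\circ y_1=x_2'\circ y_1',\quad x_2\circ y_2=x_2'\circ y_2'
\quad\Longrightarrow\quad x_1\circ y_2=x_1'\circ y_2' .
\end{equation}
The last product exists because all primed letters share a vertex of type $12$.

Next group them as $\alpha=(x,y')$ and $\beta=(y,x')$, and consider letters at a common vertex of type $12$. The three equations
\[
x_2\circ y_1=x_1\circ y_2,\qquad x_1\circ y_1=x_1\circ y_1,\qquad x_1\circ y_3=x_3\circ y_1
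\]
say that $Z^{\Join}$ contains the vectors with $(\alpha,\beta)$ equal to
\[
\bigl((x_2,y_2),(y_1,x_1)\bigr),\qquad\bigl((x_1,y_1),(y_1,x_1)\bigr),\qquad\bigl((x_1,y_1),(y_3,x_3)\bigr).
\]
The fourth corner is $((x_2,y_2),(y_3,x_3))$, and it yields $x_2\circ y_3=x_3\circ y_2$. This is the Thomsen condition (\ref{eq:thomsen}).

By (P), the restriction $Z_0$ of $Z$ to the letters between base vertices is a Latin square. By Lemma~\ref{lem:latin}, it is additive.

\medskip\noindent{\bf Moving triangles to the base.} For each vertex $p$ of type $12$, choose a letter $x_p\in X_1$ joining $p$ to $r_0$ and a letter $y_p\in X_2$ at $p$. Let $x_0=x_{p_0}$. For $y\in X_2$ at $p$ and $x\in X_1$ at $p$, define $\pi(y)\in X_2$ and then $\pi(x)\in X_1$ by
\[
x_0\circ\pi(y)=x_p\circ y,\qquad\pi(x)\circ\pi(y_p)=x\circ y_p .
\]
Both are well defined by (P). In the first equation, $x_0$ and $x_p\circ y$ share the vertex $r_0$. The resulting $\pi(y)$ lies at $p_0$ and has the same vertex of type $23$ as $y$. In the second equation, $\pi(y_p)$ and $x\circ y_p$ therefore share a vertex of type $23$. The resulting $\pi(x)$ lies at $p_0$ and has the same vertex of type $31$ as $x$.

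For $x$ and $y$ at $p$, the definitions give
\[
x\circ y_p=\pi(x)\circ\pi(y_p),\qquad x_p\circ y_p=x_0\circ\pi(y_p),\qquad x_p\circ y=x_0\circ\pi(y).
\]
By (\ref{eq:quad}), $x\circ y=\pi(x)\circ\pi(y)$. Thus the local map $(x,y,w)\mapsto(\pi(x),\pi(y),w)$ sends each triangle to a triangle, and the image is in $Z$ exactly when the original is. It moves the vertex of type $12$ to $p_0$ and fixes the other two.

The definition of completeness is symmetric in the sites, so there are similar maps for the other two types. Let $\phi$ be the composition of the three. It sends every triangle to a triangle on the base vertices, and it preserves both membership and non-membership in $Z$. By Lemma~\ref{lem:local}, $\phi(z^*)\in\spn(Z_0)=Z_0$. Hence $z^*\in Z$.
\end{proof}

Together with Lemma~\ref{lem:complete}, this gives the following.

\begin{corollary}\label{cor:three}
Every countable predicate on three sites satisfies $\spn(Z)\subseteq\cl(Z)$.
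\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is a case of Theorem~\ref{thm:upper}. If $Z$ is not additive, then it is nonempty, and it is not closed by Corollary~\ref{cor:three}. Theorem~\ref{thm:template} gives (b).
\end{proof}

\noindent{\bf Examples.} On weights $\{0,\dots,M\}$, the maximum, the range and the imbalance $|x+y-w|$ have additive zero sets. The minimum and the median do not, since $000$, $100$, $010$ and $001$ span $\{0,1\}^3$.

For a Latin square, consider the number of keys with $x\circ y\ne w$. By Lemma~\ref{lem:latin}, it can be estimated from polylogarithmic summaries if the square is a relabeled abelian group table, and needs $n^{\Omega(1)}$ bits otherwise. In particular the lower bound holds for every nonabelian finite group.

Finally, let $Z$ consist of the vectors $((a_2,a_3),(a_1,a_3),(a_1,a_2))$ for $a\in\{0,1\}^3\setminus\{111\}$. An alternating sum over the cube puts the eighth vector in $\spn(Z)$. Up to equality tests, deciding $F=0$ is three-party number-on-forehead disjointness. So obtaining $c=1$ in Theorem~\ref{thm:main} would require a linear lower bound for that problem.

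\section{More than three assignments}\label{sec:more}

\subsection{Irreducible predicates}

\begin{theorem}\label{thm:irr}
Theorem~\ref{thm:main} holds for every $m\ge3$ if $Z$ is irreducible.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:template}, it suffices to show that $\spn(Z)\subseteq\cl(Z)$ for countable irreducible predicates. We use induction on $m$, starting from Corollary~\ref{cor:three}. Let $m\ge4$. By Lemma~\ref{lem:complete}, it suffices to show that a complete irreducible $Z$ is additive.

Each projection $Z_{-b}$ spans $X_{-b}$ and is therefore irreducible itself. It is closed, so by induction it equals $X_{-b}$. Thus any $m-1$ letters have exactly one completion.

Fix letters $o_4,\dots,o_m$, and let $Z_0$ be the Latin square obtained by holding sites $4,\dots,m$ at these letters. Appending constants is a local map, so $Z_0$ is closed. By Corollary~\ref{cor:three} and Lemma~\ref{lem:latin}, we can identify $X_1,X_2,X_3$ with an abelian group $G$ so that $Z_0=\{z_1+z_2+z_3=0\}$.

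For $b\ge4$ and $a\in X_b$, take the vector $(0,0,0,o_4,\dots,o_m)$ and change site $b$ to $a$. Let $-\sigma_b(a)\in G$ be the letter that site $1$ must then take to return to $Z$. Note that $\sigma_b(o_b)=0$. By Lemma~\ref{lem:rect}, two settings of a group of sites that extend to $Z$ in one common way are interchangeable in every vector. Hence these two moves preserve membership and non-membership in $Z$:
\begin{itemize}
\item replace $(z_1,z_2)$ by another pair with the same sum;
\item replace $(z_1,z_b)=(-\sigma_b(a),a)$ by $(0,o_b)$.
\end{itemize}
Both moves also preserve $z_1+z_2+z_3+\sum_{b\ge4}\sigma_b(z_b)$. Alternating them takes any vector to one with $z_b=o_b$ for all $b\ge4$. So $z\in Z$ exactly when this sum is zero.
\end{proof}

\subsection{Six assignments}\label{sec:six}

For linear summaries, additivity is necessary for every $m$.

\begin{lemma}\label{lem:linear}
If $Z$ is not additive, then linear summaries that decide whether $F=0$ have total size $\Omega(n)$.
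\end{lemma}
\begin{proof}
Let $e(z^*)=\sum_{v\in Z}c_ve(v)$ with $z^*\notin Z$, and fix $v_0\in Z$. Fix the shared randomness. The $m$ summaries together form an element $S=\sum_i\xi_i(w(i))$ of an abelian group of order at most $2^s$, where $s$ is the total size. Each $\xi_i(z)$ is linear in $e(z)$, so
\begin{equation}\label{eq:shift}
\xi_i(z^*)-\xi_i(v_0)=\sum_{v\in Z}c_v\bigl(\xi_i(v)-\xi_i(v_0)\bigr).
\end{equation}
Draw the $w(i)$ independently and uniformly from $Z$. The mutual informations $\iota_i=I(S;w(i))$ then sum to at most $H(S)\le s$.

Let $S_{-i}=S-\xi_i(w(i))$, and let $d_i(g)$ be the total variation distance between $S_{-i}$ and $S_{-i}+g$. The function $d_i$ is even and subadditive. Pinsker's inequality gives $d_i(\xi_i(v)-\xi_i(v_0))=O(\sqrt{\iota_i})$ for each $v\in Z$. By (\ref{eq:shift}), the same holds for $z^*$.

So setting a random key to $z^*$ instead of $v_0$ changes the probability of any answer by $O(\sqrt{s/n})$. Averaged over the shared randomness, the change must be at least $1/3$.
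\end{proof}

Let $m=6$, and let each alphabet be $\{\qi,\qj,\qk\}$. Consider the vectors
\[
\begin{array}{ll}
t_1=(\qi,\qi,\qi,\qi,\qi,\qi),\qquad & r_1=(\qi,\qj,\qk,\qi,\qj,\qk),\\
t_2=(\qj,\qj,\qj,\qj,\qj,\qj), & r_2=(\qj,\qk,\qi,\qk,\qi,\qj),\\
t_3=(\qk,\qk,\qk,\qk,\qk,\qk), & r_3=(\qk,\qi,\qj,\qj,\qk,\qi).
\end{array}
\]

\begin{theorem}\label{thm:six}
Let $F$ be the number of keys whose vector is not in $Z=\{t_1,t_2,t_3,r_1,r_2\}$. Summaries of $O((\varepsilon^{-2}+\log n)\log^2n)$ bits estimate $F$ within $1\pm\varepsilon$. Linear summaries need $\Omega(n)$ bits for any approximation factor.
\end{theorem}
\begin{proof}
At every site, $r_1,r_2,r_3$ take each letter once. Hence $e(r_3)=e(t_1)+e(t_2)+e(t_3)-e(r_1)-e(r_2)$, and Lemma~\ref{lem:linear} gives the lower bound. For the upper bound we show that $Z$ is a subgroup predicate and apply Theorem~\ref{thm:upper}.

Read the letters as elements of the quaternion group $Q_8$. Let $E\le\{\pm1\}^6$ consist of the sign vectors with an even number of minus signs. Let $H\le Q_8^6$ be generated by $E$ and $t_1,t_2,r_1,r_2$. Each of these four vectors has square $(-1,\dots,-1)\in E$. Any two of them differ at four or six sites, so their commutator is in $E$. Hence every element of $H$ has the form
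\[
\epsilon\,t_1^{a}\,t_2^{b}\,r_1^{c}\,r_2^{d},\qquad\epsilon\in E,\quad a,b,c,d\in\{0,1\}.
\]
Direct multiplication gives $t_1t_2=t_3$ and $r_1r_2=(1,1,1,-1,-1,-1)\,r_3$. In particular $Z\subseteq H$. Up to signs, every element of $H$ is $tr$ with $t\in\{1,t_1,t_2,t_3\}$ and $r\in\{1,r_1,r_2,r_3\}$.

If $t\ne1$ and $r\ne1$, then exactly two coordinates of $tr$ are $\pm1$. This has two consequences. First, the only possible vectors of letters in $H$ are the six listed above. Second, the only sign vectors in $H$ are those in $E$. If $r_3$ were in $H$, then so would be $(1,1,1,-1,-1,-1)$, which is not in $E$. Therefore $H\cap\{\qi,\qj,\qk\}^6=Z$.
\end{proof}

\section{Conclusion}

For three dispersed assignments over a fixed finite domain, an aggregate can be approximated with subpolynomial communication exactly when its zero set is additive. In that case linear summaries of polylogarithmic size suffice. The same holds for irreducible zero sets with any number of assignments. With six assignments, noncommutative products give small summaries for aggregates that no small linear summary can handle.

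Several questions remain. The exponent in our lower bound depends on $f$, and we do not know whether one exponent works for all $f$. For $f$ with several positive values, we have not determined when a $(1\pm\varepsilon)$ estimate is possible without a second round. For $m\ge4$ our classification is partial: subgroup predicates are easy, and predicates that are not closed are hard. We conjecture that every closed finite predicate is a subgroup predicate, which would complete the dichotomy for all $m$.

\end{document}
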